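# SHARP SUBSPACE EMBEDDING USING GLOBALLY RANDOMIZED STRUCTURALLY RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A structurally random matrix (SRM) randomizes a vector of length $d$, applies one fast orthonormal transform and keeps about $M$ random coefficients. Do, Gan, Chen, Nguyen and Tran analyzed the local randomizer, which flips signs, and left open the global randomizer, which permutes coordinates. This paper shows that a globally randomized SRM distorts every fixed subspace by asymptotically the same amount as a uniformly random orthogonal projection. If the dimension $r$ of the subspace is at least polylogarithmic in $d$, the extreme singular values are $\sqrt{1-r/d}\pm\sqrt{r/M-r/d}$ up to lower order terms. With sign flips alone, even injectivity can require order $r\log r$ rows. The result follows from a sharp sampling theorem for deterministic incoherent tight frames. That theorem also determines the limiting norm of a random submatrix of the Fourier matrix and the extreme eigenvalues of random subsets of equiangular tight frames.

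***Index Terms***— Subspace embedding, global randomizer, dimensionality reduction, tight frames, random submatrices.

## 1. INTRODUCTION

Let $\Phi$ be a uniformly random orthogonal projection from dimension $d$ to dimension $M$, multiplied by $\sqrt{d/M}$. Fix a subspace of dimension $r$, where $r\le M\le d-r$. When the three dimensions grow proportionally, the extreme values of $\|\Phi x\|/\|x\|$ on the subspace approach [3, 4]

$$s_\pm=\sqrt{1-\frac rd}\ \pm\ \sqrt{\frac rM-\frac rd}. \tag{1}$$

Both numbers lie between $1-\sqrt{r/M}$ and $1+\sqrt{r/M}$. No random matrix with $M$ orthogonal rows of length $\sqrt{d/M}$ does better on all subspaces, because a uniformly random subspace reproduces this model. However, the projection is dense, and it is expensive to store and to apply.

A structurally random matrix [1, 2] is the much cheaper operator

$$\Phi=\sqrt{\frac dM}\,DFR, \tag{2}$$

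where

- $R$ is a randomizer. The *local* randomizer is a diagonal matrix of independent uniform signs. The *global* randomizer is a uniformly random permutation matrix. We call the product of the two, taken independently, the *signed global* randomizer.
- $F$ is a real or complex unitary matrix with $|F_{ij}|^2\le K/d$. Examples are the DFT and WHT, with $K=1$, and the DCT, with $K=2$.
- $D$ keeps each coordinate independently with probability $M/d$.

Do *et al.* [1] proved that with the local randomizer, $\mathcal O(\epsilon^{-2}\log^3N)$ rows preserve the distances among $N\ge d$ points. Their experiments suggested something stronger: that an SRM is as accurate as a dense random projection. They named low-rank approximation, which requires a whole subspace to be preserved, as a main application, and they left the analysis of the global randomizer open.

In this paper we prove that the global randomizer gives exactly the accuracy (1). With the signed version, this holds for every bounded $F$ and every subspace of at least polylogarithmic dimension. The permutation alone suffices for the usual transforms once the data have mean zero. Thus a single fast transform preserves all lengths in the subspace within $1\pm(1+o(1))\sqrt{r/M}$.

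## 2. BACKGROUND

Fast embeddings since Ailon and Chazelle [5] first spread out the input and then sample it. For finite point sets, the bound of [1] was improved through the restricted isometry property [6]. For subspaces, the standard analysis shows that the rows of a transformed orthonormal basis are short, and then applies a sampling inequality of Rudelson's type [7]. For constant distortion this gives $M=\mathcal O((r+\log d)\log r)$, and the factor $\log r$ is necessary for the WHT with the local randomizer [8]. Signed permutations have been recommended as a practical alternative [9, 10].

The closest recent result is due to Yang [11]. It shows that two Walsh transforms with two sign diagonals need only $Cr/\epsilon^2$ rows, for every $r$ and a universal constant $C$. Chiclana [12] obtains optimal-order embeddings from two transforms separated by a signed permutation, in a restricted range of dimensions. The universality theory of Brailovskaya and van Handel [13] gives sharp spectral edges for sums of random matrices whose individual terms are negligible. That excludes the case in which $M$ is proportional to $r$.

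A second line of work concerns random submatrices of a fixed matrix with small entries. Bourgain and Tzafriri [14] and Tropp [15] bounded their norms, without sharp constants. From simulations, Tropp [16] conjectured the exact norm of a random square submatrix of the DFT. Haikin, Zamir and Gavish [17] observed that random subsets of many deterministic frames have the spectrum of the uniformly random model. The limiting *distribution* of the eigenvalues has been established in these settings [18–21]. Such a limit permits $o(d)$ eigenvalues outside the predicted interval, so it gives no bound on distortion. To our knowledge, the edges had not been determined.

Theorem 3.2 below excludes these outliers. Its only hypothesis is that the frame vectors have nearly equal lengths and small pairwise inner products. A permutation supplies this property, while sign flips need not.

The proof borrows several ideas. Following a resolvent along a moving spectral parameter is the method of characteristics, as in [22]. The curves we use are those of free compression [23]. The moving barrier is in the spirit of [24], and the exponential potential follows [25]. We apply these ideas to the random deletion of rows and columns of a deterministic matrix. A fourth-moment estimate for the rows of the resolvent closes the argument.

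## 3. THEORETICAL ANALYSIS

Throughout, $0<\epsilon,\delta\le1/2$ and $L=\log(d/\delta)$. The letter $C$ denotes absolute constants. For an index set $S$, $Q_S$ is the corresponding principal submatrix of $Q$.

**Theorem 3.1.** *There is an absolute constant $C_1$ with the following property. Let $U$ be a $d\times r$ matrix with orthonormal columns, and suppose that*

$$r\le M\le d-r,\qquad r\ge K^2\epsilon^{-C_1}L^9 .$$

*Let $\Phi$ be the SRM (2), where either*

*(a) $R$ is the signed global randomizer, or*

*(b) $R$ is the global randomizer, the first row of $F$ is constant, and each column of $U$ sums to zero.*

*Then, with probability at least $1-\delta$, the largest and smallest eigenvalues $\lambda_\pm$ of $U^*\Phi^*\Phi U$ satisfy*

$$|\lambda_\pm-s_\pm^2|\le\epsilon\sqrt{r/M}. \tag{3}$$

Some restriction is needed in (b), because permutations fix constant vectors. Theorem 3.1 follows from a statement in which only the sampling is random.

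**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Let $p,q>0$ with $p+q\le1$, and put*

$$a=q(1-q),\qquad \rho=\sqrt{a(1-p)/p}.$$

*Let $Q$ be a real or complex $d\times d$ orthogonal projection such that*

$$\max_{i,j}|(Q-qI)_{ij}|\le\frac{\epsilon^{C_0}}{L^4}\cdot\frac a{1+\rho}. \tag{4}$$

*Let $S$ contain each index independently with probability $p$. Then, with probability at least $1-\delta$,*

$$\Big|\,\|Q_S\|-\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\,\big)^2\Big|\le\epsilon\sqrt{p(1-p)q(1-q)}. \tag{5}$$

We use three standard inequalities.

- **Talagrand's inequality** [26]. Let $R$ be any of the three randomizers, and let $\mathsf N$ be a seminorm on $\mathbb C^d$ with $\mathsf N(x)\le\|x\|$. Then $Z=\mathsf N(R^*f)$ satisfies $\mathbb P(|Z-\mathbb EZ|>t\|f\|_\infty)\le Ce^{-t^2/C}$. For signs and for permutations, this is the usual consequence of the convex distance inequality. For their product, apply it twice, since averaging $\mathsf N$ over signs gives another such seminorm.
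- **Freedman's inequality** in continuous time [27]. Consider a real martingale that starts at zero and has jumps of size at most $J$. The probability that its absolute value reaches $x$ while its predictable variation is at most $v$ is at most $2\exp(-x^2/(2v+2Jx))$. This is at most $2e^{-10L}$ for $x=C(\sqrt{vL}+JL)$.
- **The Golden–Thompson inequality.** For Hermitian matrices, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.

### 3.1. Proof of Theorem 3.1

Put $p=M/d$, $q=r/d$ and $Q=FRUU^*R^*F^*$.

**Proposition 3.1.** *Suppose that $r\ge L$. In cases (a) and (b), and also for the local randomizer, with probability at least $1-\delta/4$,*

$$\max_{i,j}|Q_{ij}-\mathbb EQ_{ij}|\le CK\sqrt{rL}/d .$$

*Proof.* The mean of $RUU^*R^*$ is $qI$ in case (a) and $\frac r{d-1}(I-\mathbf 1\mathbf 1^T/d)$ in case (b). For the local randomizer it is the diagonal part of $UU^*$. In each case, $Z=\|U^*R^*f\|$ satisfies $\mathbb EZ^2\le2r\|f\|_\infty^2$.

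Talagrand's inequality gives $\operatorname{Var}Z\le C\|f\|_\infty^2$. It also gives $|Z-\mathbb EZ|\le C\sqrt L\|f\|_\infty$ except with probability $e^{-10L}$. On that event,

$$|Z^2-\mathbb EZ^2|\le C\sqrt{rL}\,\|f\|_\infty^2.$$

Apply this to $f=F^*(e_i+\omega e_j)$ for all $i,j$ and $\omega\in\{\pm1,\pm\mathrm i\}$. These vectors have $\|f\|_\infty^2\le4K/d$. Polarization and a union bound finish the proof. □

In case (a), $\mathbb EQ=qI$. In case (b), the first row and column of $Q$ vanish. Deleting them leaves a projection with mean $\frac r{d-1}I$, which is within $1/d$ of $qI$.

Since $q\le\min(p,1-p)$, we have $a/(1+\rho)\ge q/4$ for both sampling rates $p$ and $1-p$. For large $C_1$, Proposition 3.1 therefore gives (4) for both rates, with $\delta/4$ in place of $\delta$. If $S$ is the set kept by $D$, then

$$p\lambda_+=\|Q_S\|,\qquad p\lambda_-=1-\|Q_{S^c}\|.$$

Applying (5) to $S$ and to $S^c$ shows that $p\lambda_\pm$ is within $\epsilon\sqrt{pq}$ of

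$$p+q-2pq\pm2\sqrt{p(1-p)q(1-q)}=ps_\pm^2 .$$

This is (3). □

### 3.2. Proof of Theorem 3.2

We produce $S$ by deleting indices one at a time. Meanwhile we move the spectral parameter so as to cancel the average effect of the deletions on the resolvent. The resolvent then stays close to a scalar matrix, entry by entry. This forces any eigenvector near the predicted edge to be spread out, which in turn controls the motion of its eigenvalue.

**Parameters.** Let $c_0$ be a small and $A\ge52$ a large absolute constant. The constants $C$ below depend on neither. Set

$$\kappa=c_0\epsilon^2,\qquad \eta=\kappa^{10}/L,\qquad \mu=\kappa^AL^{-4},\qquad \Lambda=\kappa^{-A/4}\sqrt L\,\mu .$$

For large $C_0$, (4) bounds the entries of $Q-qI$ by $\mu a/(1+\rho)$. The diagonal of the identity $(Q-qI)^2=aI+(1-2q)(Q-qI)$ then gives $2da\mu^2\ge(1+\rho)^2$. Also, $p+q\le1$ gives $\rho\ge q$. Consequently

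$$d\ge\mu^{-2},\qquad \rho\ge q\ge1/d,\qquad 1/p=1+\rho^2/a\le3d\mu^2. \tag{6}$$

In particular $L\ge1$, and the definitions give

$$\Lambda\le\kappa\eta/50,\qquad L\Lambda^2\le\mu,\qquad L\Lamb{}^3\le\kappa^3\eta\mu^2. \tag{7}$$

**The deletion process.** Give the indices independent exponential lifetimes of mean one, and let $S_t$ be the set alive at time $t$. At time $T=\log(1/p)$, this set has the law of $S$. For $0\le t\le T$, define

$$H_t=e^tQ_{S_t},\qquad g=\frac\rho{1+\rho},\qquad \alpha_t=\frac{ae^t}{\rho^2},\qquad u_t=g\alpha_t .$$

Then

$$\int_0^T\alpha_t\,dt=1,\qquad u_t\le\min(\alpha_t,2). \tag{8}$$

To see that $u_t\le 2$, note that $u_T=g/(1-p)$. This is at most $2$ if $p\le1/2$. If $p>1/2$, use $g^2\le\rho^2\le2(1-p)^2$.

For $y$ in the segment $\mathcal Y=\{x+\mathrm i\eta\rho:(1+\kappa)\rho\le x\le2\rho\}$, define

$$m=\frac{(y+1-q)(y-q)}y,\qquad \zeta_t=m+e^t\Big(q+\frac ay\Big),\qquad B_t=m(\zeta_t-H_t)^{-1}-I .$$

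Equivalently, $\zeta_t=y+1-q+(e^t-1)(q+a/y)$. Direct calculation, using $Q^2=Q$, gives

$$B_0=\frac{Q-qI}y,\qquad \zeta_T=\frac{p+q-2pq}p+y+\frac{\rho^2}y. \tag{9}$$

Finally, let $b=a/|y|^2$ and

$$\beta_t=\frac{be^t}{1-b(e^t-1)}.$$

The denominator equals $\operatorname{Im}\zeta_t/(\eta\rho)$, and it is at least $1-\rho^2/|y|^2\ge\kappa$. We also have $|y|^2\le5\rho^2$, $\kappa\rho\le|y-q|\le|y|$ and $|y+1-q|\ge\max(1,\rho)$. These facts give

$$\frac{\alpha_t}5\le\beta_t\le\frac{\alpha_t}\kappa,\qquad \int_0^T\beta_t\,dt\le\log\frac1\kappa,\qquad \kappa\eta\rho\le\operatorname{Im}\zeta_t\le\eta\rho, \tag{10}$$

$$\frac\kappa5(1+\rho)\le|m|\le3(1+\rho),\qquad \|B_t\|\le\frac4{\kappa\eta g}. \tag{11}$$

We usually omit the subscript $t$.

The resolvent $G=(\zeta-H)^{-1}$ satisfies $(GG^*)_{ii}=(G^*G)_{ii}=-\operatorname{Im}G_{ii}/\operatorname{Im}\zeta$. Since $\operatorname{Im}m-\operatorname{Im}\zeta=be^t\eta\rho$, this becomes

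$$\sum_j|B_{ij}|^2=\sum_j|B_{ji}|^2=\beta-\frac{\operatorname{Im}(\bar mB_{ii})}{\operatorname{Im}\zeta}-2\operatorname{Re}B_{ii}.$$

The last two terms have total size at most $5|B_{ii}|/(\kappa\eta g)$. By (7) and (10),

$$|B_{ii}|\le\Lambda u\quad\Longrightarrow\quad \frac\beta2\le\sum_j|B_{ij}|^2=\sum_j|B_{ji}|^2\le2\beta. \tag{12}$$

**Proposition 3.2.** *Fix $y\in\mathcal Y$. With probability at least $1-e^{-4L}$, we have $|(B_t)_{ij}|<\Lambda u_t$ for all $t\le T$ and all $i,j\in S_t$.*

*Proof.* Put $X=B/u$, write $X_i$ for its $i$th row, and let $\lambda(t)=\max_{i,j}|X_{ij}|$. By (9), $\lambda(0)\le\mu$. Stop the process at $T$ or when $\lambda\ge\Lambda$, whichever comes first. Before that time, (12) applies to every index, and all entries of $B$ have modulus at most $1/2$.

Between deaths, $H'=H$ and $\zeta'=\zeta-m$. Hence $B'=B+B^2$ and $X'=uX^2$. When index $k$ dies, the Schur complement formula changes $X_{ij}$, for $i,j\ne k$, by

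$$\Delta^k_{ij}=-u\theta_kX_{ik}X_{kj},\qquad \theta_k=\frac1{1+B_{kk}}.$$

Here $|\theta_k|\le2$ and $|1-\theta_k|\le2u\lambda$.

We freeze any quantity indexed by $i$, or by $i$ and $j$, just before one of those indices dies. Each such quantity is then the sum of its initial value, an integrated drift and a martingale. The drift is the derivative between deaths plus the sum of the possible jumps. The predictable variation grows at the sum of the squared jumps.

*Step 1: the drift of the entries.* The drift of $X_{ij}$ is

$$V_{ij}=u\sum_k(1-\theta_k)X_{ik}X_{kj}+u\sum_{k\in\{i,j\}}\theta_kX_{ik}X_{kj}.$$

Cauchy–Schwarz and (12) bound a single entry, and (11) bounds a whole row:

$$|V_{ij}|\le5\beta\lambda,\qquad \|V_i\|\le(2\Lambda u\|B\|+4\Lambda u)\|X_i\|\le\frac{12\Lambda\alpha}{\kappa\eta}\|X_i\|. \tag{13}$$

*Step 2: fourth moments of the rows.* Let

$$w=gu=u^2/\alpha,\qquad W_i=w\sum_j|X_{ij}|^4,\qquad z_j=|X_{ij}|^2\overline{X_{ij}}.$$

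We have $w'=w$, $w\le u$, $w\|X_i\|^2\le2/\kappa$ and $\|z\|\le\Lambda^2\|X_i\|$. Initially, $W_i\le2\mu^2/\kappa$.

By Taylor's formula, the jump of $W_i$ at the death of $k\ne i$ is

$$J_k=-w|X_{ik}|^4+4w\operatorname{Re}\sum_{j\ne k}z_j\Delta^k_{ij}+\mathcal R_k.$$

Since $|\Delta^k_{ij}|\le2|X_{ik}||B_{kj}|\le|X_{ik}|$, the remainder satisfies

$$|\mathcal R_k|\le Cw\sum_j\big(|X_{ij}|^2+|X_{ik}|^2\big)|X_{ik}|^2|B_{kj}|^2 .$$

Using (12) for rows and for columns, we obtain

$$\sum_k|\mathcal R_k|\le Cw\sum_{j,k}\big(|X_{ij}|^4+|X_{ik}|^4\big)|B_{kj}|^2\le C\beta W_i ,$$

$$|\mathcal R_k|\le Cw\beta\Lambda^2|X_{ik}|^2\le C\Lambda^3|B_{ik}|/\kappa .$$

The growth of $w$ cancels the terms $-w|X_{ik}|^4$, apart from $k=i$. By (13), the drift of $W_i$ is therefore

$$w|X_{ii}|^4+4w\operatorname{Re}\sum_jz_jV_{ij}+\sum_{k\ne i}\mathcal R_k\ \le\ C\beta W_i+\frac{C\alpha\Lambda^3}{\kappa^2\eta}. \tag{14}$$

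For the martingale part, note that $\sum_{j\ne k}z_j\Delta^k_{ij}=-\theta_kX_{ik}\big((Bz)_k-B_{kk}z_k\big)$. Thus

$$|J_k|\le8\Lambda w|(Bz)_k|+C\Lambda^3|B_{ik}|/\kappa .$$

By (8) and (10)–(12),

$$w|(Bz)_k|\le2g\beta\Lambda^2\le\frac{4\Lambda^2}\kappa,\qquad w\|Bz\|\le g\|B\|\Lambda^2\sqrt{2\beta}\le\frac{4\Lambda^2\sqrt{2\beta}}{\kappa\eta}.$$

It follows that

$$|J_k|\le\frac{C\Lambda^3}\kappa,\qquad \sum_kJ_k^2\le\frac{C\alpha\Lambda^6}{\kappa^3\eta^2}.$$

By Freedman's inequality, (7) and (8), the martingale part stays below $CL\Lambda^3/(\kappa^2\eta)\le\mu^2$, except with probability $2e^{-10L}$. Gronwall's inequality, with (10) and (14), now gives

$$W_i\le\kappa^{-C}\mu^2 \tag{15}$$

up to the stopping time. Transposing the argument gives the same bound for the column sums $\widetilde W_j=w\sum_k|X_{kj}|^4$.

*Step 3: back to the entries.* The martingale part of $X_{ij}$ has jumps of size at most $4\Lambda^2$. Its predictable variation grows at rate at most

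$$4u^2\sum_k|X_{ik}X_{kj}|^2\le4\alpha\,(W_i\widetilde W_j)^{1/2}.$$

Apply Freedman's inequality to the real and imaginary parts, using (8) and (15). Together with (7) and (13), this gives

$$\lambda(t)\le\kappa^{-C}\mu\sqrt L+5\int_0^t\beta_s\lambda(s)\,ds$$

up to and including the stopping time. Hence $\lambda(t)\le\kappa^{-C-5}\mu\sqrt L$, which is less than $\Lambda$ when $A$ is large. So the threshold $\Lambda$ is never reached. The total probability excluded is at most $8d^2e^{-10L}\le e^{-4L}$. □

Let $y_0=(1+2\kappa)\rho+\mathrm i\eta\rho$. Choose a set $\mathcal N\subset\mathcal Y$ of at most $2/\eta\le d$ points, with gaps at most $\eta\rho$, that contains $y_0$ and both endpoints of $\mathcal Y$.

Call a time *regular* if $|B_{kk}|<\Lambda u$ for all surviving $k$ and all $y\in\mathcal N$. By Proposition 3.2, all times in $[0,T]$ are regular except with probability $e^{-3L}$.

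Define the barrier and a window around it by

$$c_t=\operatorname{Re}\zeta_t(y_0),\qquad \ell=\kappa^2\rho,\qquad \mathcal I=[c_t-\ell,\,c_t+\ell].$$

Write $m_0=\operatorname{Re}m(y_0)$.

**Proposition 3.3.** *Suppose that $t$ is regular and that $H$ has no eigenvalue above $c+\ell$. For $k\in S_t$, let $\nu$ be the spectral measure of $H$ at $e_k$, and let*

$$\gamma=\int_{x<c-\ell}\frac{d\nu(x)}{c-x}.$$

*Then*

$$\nu(\mathcal I)\le C\kappa^{-3}\eta g^2\alpha,\qquad |\gamma^{-1}-m_0|\le C\kappa^{-2}\sqrt\eta\,\rho\alpha,\qquad 0<\gamma^{-1}\le C(1+\rho).$$

*Proof.* For $y\in\mathcal N$, let $\phi(x)=m/(\zeta-x)-1$. Then

$$\int\phi\,d\nu=B_{kk},\qquad \int|\phi|^2d\nu=\sum_j|B_{kj}|^2\le\frac{2\alpha}\kappa. \tag{16}$$

By (11), $|\phi|\ge\kappa/(20\eta g)$ on the set $|x-\zeta|\le2\eta\rho$. This set therefore has measure at most $C\kappa^{-3}\eta^2g^2\alpha$.

Along $\mathcal Y$, the derivative of $\operatorname{Re}\zeta$ is $\operatorname{Re}(1-(e^t-1)a/y^2)$, which lies in $[\kappa,2]$. Hence these sets cover $\mathcal I$ as $y$ ranges over $\mathcal N$. Summing proves the first bound.

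Now take $y=y_0$, and put

$$\tilde m=m-\mathrm i\operatorname{Im}\zeta,\qquad \xi=-\mathrm i\operatorname{Im}\zeta/\tilde m.$$

Then $|\xi|\le2\eta\rho/|m|\le10\eta g/\kappa$. For $x<c-\ell$ we have $|\phi|\le1+|m|/\ell$, so $|\xi\phi|\le1/2$. For such $x$,

$$\frac{\tilde m}{c-x}=\frac{1+\phi}{1+\xi\phi}=1+(1-\xi)\phi+\mathcal O(|\xi||\phi|^2).$$

Integrate this over the complement of $\mathcal I$. By (16) and Cauchy–Schwarz,

$$|\tilde m\gamma-1|\le\nu(\mathcal I)+2|B_{kk}|+2\sqrt{2\alpha\nu(\mathcal I)/\kappa}+C|\xi|\alpha/\kappa\le C\kappa^{-2}\sqrt\eta\,u\le\frac12 .$$

The remaining bounds follow, since $\operatorname{Re}\tilde m=m_0$, $|\tilde m|\le4(1+\rho)$ and $(1+\rho)u=\rho\alpha$. □

**Proposition 3.4.** *The probability that all times are regular and that some $H_t$, $t\le T$, has an eigenvalue at least $c_t+\ell$ is at most $3e^{-5L}$.*

*Proof.* Let $h=10L/\ell$ and

$$\Psi_t=\operatorname{tr}e^{h(H_t-c_t)}.$$

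At time zero the barrier is at least $1$, so $\Psi_0\le d$. Stop at $T$, at the first irregular time, or when an eigenvalue reaches $c+\ell$. We bound the drift of $\Psi$ before this stopping time.

Let $P$ be the spectral projection of $H$ for $\mathcal I$, and let $E$ be the restriction of $H-c$ to the range of $P$. Thus $\|E\|\le\ell\le\rho$. Between deaths, $(H-c)'=H-c+m_0$. Each eigenvalue below $\mathcal I$ contributes at most $h|m_0|$ to $\Psi'$, and $h|m_0|\le d^2$ by (6) and (11). So

$$\Psi'\le h\operatorname{tr}\big((E+m_0)e^{hE}\big)+d^3. \tag{17}$$

Next consider the death of $k$, and put $v=Pe_k$, so that $\|v\|^2=\nu(\mathcal I)$. For a vector $x\perp e_k$, Cauchy–Schwarz gives

$$|v^*x|^2=|e_k^*(I-P)x|^2\le\gamma\,x^*(I-P)(c-H)(I-P)x .$$

Consequently

$$x^*(H-c)x\le(Px)^*(E-\gamma^{-1}vv^*)(Px).$$

The restriction $Z$ of $P$ to $e_k^\perp$ satisfies $ZZ^*=I-vv^*$ on the range of $P$. The quadratic form on the right therefore has the same nonzero eigenvalues as

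$$(I-vv^*)^{1/2}(E-\gamma^{-1}vv^*)(I-vv^*)^{1/2}=:E+\Gamma .$$

By the min-max principle, the potential after the death satisfies $\Psi^{(k)}\le\operatorname{tr}e^{h(E+\Gamma)}+d$.

Write $(I-vv^*)^{1/2}=I-\chi vv^*$, where $|2\chi-1|\le\|v\|^2$. Then

$$\Gamma=-\chi(vv^*E+Evv^*)+\big(\chi^2v^*Ev-\gamma^{-1}(1-\|v\|^2)\big)vv^* .$$

Proposition 3.3 gives $h\|\Gamma\|\le Ch(1+\rho)\|v\|^2\le C\kappa^5u\le1$. With $\psi_k=v^*e^{hE}v$, the formula for $\Gamma$ also gives

$$\operatorname{tr}(e^{hE}\Gamma)\le-v^*Ee^{hE}v-\gamma^{-1}\psi_k+C(1+\rho)\|v\|^2\psi_k,$$

$$\operatorname{tr}(e^{hE}\Gamma^2)=\|e^{hE/2}\Gamma\|_{\mathrm{HS}}^2\le C(1+\rho)^2\|v\|^2\psi_k .$$

Apply the Golden–Thompson inequality and $e^{h\Gamma}\preceq I+h\Gamma+h^2\Gamma^2$. Since $\operatorname{tr}e^{hE}\le\Psi$ and $h(1+\rho)\ge1$, we get

$$\Psi^{(k)}-\Psi\le-h\,v^*(E+m_0)e^{hE}v+\Big(h|\gamma^{-1}-m_0|+Ch^2(1+\rho)^2\|v\|^2\Big)\psi_k+d .$$

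By Proposition 3.3 and $\eta=\kappa^{10}/L$, the coefficient of $\psi_k$ is at most $C(\kappa+\kappa^3)L\alpha\le L\alpha$.

Now sum over $k$. The matrices $vv^*$ sum to the identity on the range of $P$, so the leading terms cancel the trace in (17) exactly. The drift of $\Psi$ is thus at most $L\alpha\Psi+2d^3$.

By (8), $T\le d$ and Gronwall's inequality, the stopped potential has expectation at most $e^L(d+2d^4)\le3e^{5L}$. If an eigenvalue reaches $c+\ell$, then $\Psi\ge e^{10L}$. Markov's inequality completes the proof. □

The last proposition shows that the edge is attained. Let $y_1$ and $y_2$ be the left and right endpoints of $\mathcal Y$.

**Proposition 3.5.** *If $T$ is regular and $S_T$ is nonempty, then $H_T$ has an eigenvalue within $C\sqrt\kappa\,\rho$ of $\zeta_T(y_1)$.*

*Proof.* Work at time $T$, and use subscripts $1,2$ for the values at $y_1,y_2$. Let $\nu$ be the spectral measure at any surviving index. The definition of $\beta$ gives $\beta_1\ge\alpha/(6\kappa)$ and $\beta_2\le\alpha/3$. By (12),

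$$\int|\phi_1|^2d\nu\ge\frac\alpha{12\kappa},\qquad \int|\phi_2|^2d\nu\le\alpha. \tag{18}$$

Suppose that the spectrum is at distance at least $s\rho$ from $\zeta_1$, where $0<s\le1$. Since $|\zeta_1-\zeta_2|\le2\rho$, we have $|\zeta_2-x|\le(3/s)|\zeta_1-x|$ on the spectrum.

The expression $(\zeta-x)\phi(x)=x-e^T(q+a/y)$ changes by at most $\rho\alpha$ between $y_1$ and $y_2$. Also $|m_2|\ge(1+\rho)/5$. On the spectrum, therefore,

$$|\phi_1|\le\frac3s\Big(|\phi_2|+\frac{\rho\alpha}{|\zeta_2-x|}\Big)\le\frac3s\big(|\phi_2|+5u|1+\phi_2|\big).$$

By (8) and (18), this gives $\int|\phi_1|^2d\nu\le C\alpha/s^2$. The first inequality in (18) then forces $s^2\le C\kappa$. □

We can now finish. By (6), $S_T$ is empty with probability at most $e^{-pd}\le e^{-3L}$. Outside an event of probability $2e^{-3L}+3e^{-5L}\le\delta$, Propositions 3.4 and 3.5 and formula (9) give

$$(2-C\sqrt\kappa)\rho\ \le\ \|H_T\|-\frac{p+q-2pq}p\ \le\ (2+3\kappa)\rho .$$

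Multiply by $p$, and use $p\rho=\sqrt{p(1-p)q(1-q)}$ and $\kappa=c_0\epsilon^2$. This proves (5). □

## 4. COMPARISON WITH REPORTED SIMULATIONS

We report no new experiments. Instead we apply the theorems to three settings in which agreement with a dense projection has been observed numerically.

The experiments of [1] used the local randomizer. For subspaces it fails in the worst case, but it is sharp when the data are spread evenly over the coordinates.

**Corollary 4.1.** *Let $F,U,r,M$ be as in Theorem 3.1, without assumptions (a) and (b). Then (3) holds with probability at least $1-\delta$ in each of the following cases.*

*(i) $R$ is the local randomizer and $\sum_k|(UU^*)_{kk}-r/d|\le\epsilon^{C_1}r/(KL^4)$.*

*(ii) $K=1$, $U$ is arbitrary, and $\Phi=\sqrt{d/M}\,DFR_2FR_1$ with independent local randomizers.*

*Proof.* For the local randomizer, each entry of $\mathbb EQ-qI$ has modulus at most $(K/d)\sum_k|(UU^*)_{kk}-q|$. The proof of Theorem 3.1 therefore applies in case (i).

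In case (ii), every diagonal entry of the projection after the first round has mean $q$. By Proposition 3.1, the corresponding sum for $FR_1U$ is at most $C\sqrt{rL}$. The same proof then applies to the second round. □

Part (ii) gives the sharp constant in Yang's theorem [11] for ranks that are at least polylogarithmic.

**Corollary 4.2.** *Fix $K$ and $p,q>0$ with $p+q\le1$. Keep each row of $F$ with probability $p$ and each column with probability $q$, independently. As $d\to\infty$, the norm of the submatrix converges in probability and in expectation to*

$$\sqrt{p(1-q)}+\sqrt{q(1-p)}.$$

*Proof.* Let $Q$ be the projection onto the span of the kept columns. By Hoeffding's inequality, the entries of $Q-qI$ are $\mathcal O(K\sqrt{(\log d)/d})$ with probability tending to one. The squared norm of the submatrix is $\|Q_S\|\le1$, so Theorem 3.2 applies. □

For the DFT with $p=q$, the limit is $2\sqrt{p(1-p)}$. This is the limiting form of Tropp's quartercircle conjecture [16].

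**Corollary 4.3.** *Consider tight frames of $d$ unit vectors in $\mathbb C^r$, with $r/d\to q\in(0,1)$, whose distinct vectors have inner products $o(\log^{-4}d)$. Keep each vector independently with a fixed probability $0<p<\min(q,1-q)$. Then the extreme eigenvalues of the Gram matrix of the kept vectors converge in probability to*

$$\Big(\sqrt{1-p}\pm\sqrt{p(1-q)/q}\Big)^2 .$$

*Proof.* The Gram matrix of the frame is $(d/r)Q$, where $Q$ is a projection with constant diagonal. Apply Theorem 3.2 to $Q$ and to $I-Q$, with $\delta=1/d$. □

Equiangular tight frames with these proportions have inner products $\mathcal O(d^{-1/2})$. So the edges observed in [17] hold for all of them.

Some power of the logarithm is necessary in (4). Take $Q$ block diagonal, with blocks $(I+F_n)/2$, where $F_n$ is the WHT of size $n$. Fix $p<1/2$ and let $n$ be a sufficiently small multiple of $\log d$. The entries of $Q-I/2$ are $\mathcal O(\log^{-1/2}d)$. Yet with high probability some block is kept entirely, and then $\|Q_S\|=1$.

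## 5. CONCLUSIONS

With the global randomizer, one fast transform followed by uniform sampling has the same first-order distortion on a fixed subspace as a uniformly random projection. The reason is Theorem 3.2: small pairwise inner products remove the logarithmic loss in random sampling and determine the exact spectral edges.

Some questions remain. We have not optimized the powers of $\epsilon$ and $\log d$. A subspace of smaller dimension than Theorem 3.1 allows must first be enlarged, so the theorem does not supersede [11] at those ranks. We also locate the extreme singular values without determining the law of their fluctuations.
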